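\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
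\newcommand{\ep}{\epsilon_p}

\title{Non-Convergent Q-Learning Can Outperform Every Equilibrium of Random Competitive Games Played in Large Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning agents who never reach an equilibrium sometimes earn more than they would at one. Hussain, Belardinelli and Piliouras asked how often this happens, and how the gain depends on exploration.

We answer both questions for a random ensemble of competitive games. There are $N$ agents with two actions each. Every group of $p$ agents plays an independent Gaussian game with payoff correlation $-\gamma/(p-1)$, where $0<\gamma<1$. We fix a large $p$ and let $N\to\infty$. With probability tending to one, every Nash and every quantal response equilibrium has welfare at most $e^{-c\sqrt p}$ per agent. Now start Q-Learning from Gaussian Q-values of a suitable size of order $1/p$, with an exploration rate $p^{\nu-3}\le T\le(\theta_c-\nu)p^{-2}$, where $\theta_c$ is explicit and $\nu>0$ is small. After a transient, and up to any fixed horizon, the dynamics keep moving and earn order $1/p$ per agent. Almost every agent shares in the gain.

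We also find this welfare to leading order in $p$. It is an explicit decreasing function of $p^2T$, and equals $(1-\gamma)\sqrt{2\pi}/p$ when $p^2T\to0$. If $p^2T$ tends to a constant above $\theta_c$, welfare of this order is not sustained.
\end{abstract}

\section{Introduction}

Much of the theory of multi-agent learning asks whether play reaches an equilibrium. In large games it often does not \cite{GF,SFG}. Smooth Q-Learning offers a remedy, since a high enough exploration rate makes it converge in any finite game \cite{HBP}.

Whether the agents should want this remedy is a separate matter. In simulations on random games, Hussain, Belardinelli and Piliouras \cite{HBP} found that welfare tends to fall as exploration pushes the dynamics towards convergence. They closed by asking for an analytical account of how often non-convergent learning beats the equilibria, and for a quantitative form of the trade-off between exploration and exploitation.

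Two obstacles stand in the way. One must bound the welfare of all equilibria, mixed ones included. One must also compute payoffs along a trajectory that never settles. The regret argument of \cite{HBP} avoids both tasks, but it only compares learning with an equilibrium that the time average is assumed to approach. We ask for more:
\begin{center}
\textit{Can learning earn more than the best equilibrium of a game drawn at random?}
\end{center}

\paragraph*{Main Contribution.} We show that it can, with probability tending to one and by a large factor. We study a population of $N$ agents with two actions, in which each group of $p$ agents plays its own game from the negatively correlated Gaussian ensemble of \cite{SFG}. The group size $p$ is a large constant and $N\to\infty$.

First, we prove that all Nash equilibria, and all quantal response equilibria at all exploration rates, have welfare at most $e^{-c\sqrt p}$ per agent (Theorem~\ref{thm:eq}). This bound therefore applies to the limit of any method that converges to one of them.

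Second, we compute what Q-Learning earns without converging (Theorem~\ref{thm:learn}). We take Gaussian initial Q-values and an exploration rate between roughly $p^{-3}$ and $\theta_cp^{-2}$. After a transient, and up to any fixed horizon, the welfare per agent is of order $1/p$. Its leading constant is an explicit, strictly decreasing function of $p^2T$. So learning beats the best equilibrium by a factor $e^{\Omega(\sqrt p)}$, and almost every agent is better off.

Third, we show that $\theta_c$ is the exact point at which this welfare ceases to be sustained, and that a further factor of order $\ln p$ in exploration forces convergence from the same initial Q-values (Theorem~\ref{thm:much}).

\paragraph*{Related Work.} The closest result is that of Kleinberg, Ligett, Piliouras and Tardos \cite{KLPT}. They construct a three-player game in which cycling replicator dynamics beat the unique equilibrium by an arbitrary factor. Ostrovski and van Strien \cite{OvS} show that a bimatrix game with a unique, completely mixed equilibrium has a dynamically equivalent version in which fictitious play outperforms it. Other guarantees compare learning with the worst equilibrium \cite{CP}, with the robust price of anarchy \cite{APFS}, or with the limit of the time average \cite{HBP}. In congestion games, chaos can instead be harmful \cite{PGLM}. On the static side, a Nash equilibrium of a generic game in which enough agents mix can be improved by correlation \cite{RSY}. To our knowledge, no earlier theorem shows Q-Learning beating all equilibria of a typical random game.

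Learning in large random games has mostly been studied with non-rigorous dynamical mean-field theory \cite{GF,SFG,GBB,CG}. Our one-agent equation has the same structure as that of Sanders, Farmer and Galla \cite{SFG}, who analyse its fixed points. Garnier-Brun, Benzaquen and Bouchaud \cite{GBB} observe positive rewards along non-convergent trajectories in simulations of a pairwise model.

Mean-field limits on bounded time intervals are known for related models \cite{BDG,CCM}. Our derivation uses the Gaussian conditioning method of \cite{Bol,BM} and a time discretisation as in \cite{CCM}. The second order equation in Lemma~\ref{lem:local} is a relative of the one in \cite{SCS}, and Lemma~\ref{lem:resp} uses a standard non-oscillation argument for delay equations \cite{GL}. The new technical step is to solve the mean-field equation for large $p$, uniformly in time and away from equilibrium, with its memory term present.

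Section~\ref{sec:prelim} sets up the game and the dynamics. Section~\ref{sec:results} states the results and sketches the arguments. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\phi=\tanh$, and $q_v$ for the centred Gaussian density of variance $v$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$ with all other parameters fixed.

\subsection{Game Model}

\begin{definition}[Random Group Game]
Fix $p\ge3$ and $\gamma\in(0,1)$. The agents $k=1,\dots,N$ have actions $\pm1$. For each set $S$ of $p$ agents and each $\mathbf s_S\in\{\pm1\}^S$, draw an independent centred Gaussian vector $(U^S_k(\mathbf s_S))_{k\in S}$ with unit variances and correlations $-\gamma/(p-1)$. The payoff of agent $k$ is
\[
u_k(\mathbf s)=\binom{N-1}{p-1}^{-1/2}\sum_{S\ni k}U^S_k(\mathbf s_S).
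\]
\end{definition}

Each pure payoff has variance one. The same construction gives a polymatrix game for $p=2$ and a normal form game for $p=N$. The excluded values $\gamma=0$ and $\gamma=1$ give independent payoffs and a zero sum game.

We describe a joint mixed strategy $\x\in\R^{2N}$ by $\m\in[-1,1]^N$, where $m_k=x_{k,+}-x_{k,-}$. Let $r_{k,\pm}(\m)$ be the expected rewards of the two actions of agent $k$. Then
\[
u_k(\m)=m_kh_k(\m)+n_k(\m),\qquad h_k=\tfrac12(r_{k,+}-r_{k,-}),\qquad n_k=\tfrac12(r_{k,+}+r_{k,-}).
\]
Bold letters denote the corresponding vectors. The Social Welfare is $SW(\m)=\sum_ku_k(\m)$, and the average regret is $\Reg(\m)=\frac1N\sum_k(|h_k|-m_kh_k)$.

\begin{definition}[Equilibria]
A strategy $\m$ is a \emph{Nash Equilibrium} (NE) if $\Reg(\m)=0$. It is a \emph{Quantal Response Equilibrium} (QRE) with rates $T_1,\dots,T_N>0$ if $m_k=\phi(h_k(\m)/T_k)$ for all $k$ \cite{MP}.
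\end{definition}

All covariances in the game are governed by the \emph{agreement} between two strategies,
\[
b(\m,\m')=\frac1N\sum_k\frac{1+m_km_k'}2\in[0,1],\qquad b(\m):=b(\m,\m)\in[\tfrac12,1].
\]

\subsection{Learning Model}

With a common exploration rate $T>0$, the smooth Q-Learning dynamics \cite{SC,HBP} are
\[
\dot x_{ki}/x_{ki}=r_{ki}-\langle\x_k,\rr_k\rangle-T\big(\ln x_{ki}-\langle\x_k,\ln\x_k\rangle\big).
\]
In the coordinates $z_k=\frac12\ln(x_{k,+}/x_{k,-})$ they read
\begin{equation}\label{eq:QL}
\dot z_k=h_k(\m)-Tz_k,\qquad m_k=\phi(z_k).
\end{equation}
The rest points are the QRE with rate $T$. The quantity $Tz_k$ is half the difference between the two Q-values of agent $k$.

\begin{assumption}\label{ass:init}
The numbers $Tz_k(0)$ are independent $N(0,\sigma^2/p^2)$ variables, independent of the game, where $\sigma\ge\pi$ is a constant.
\end{assumption}

We measure performance up to a horizon $t_*$ by the averages $\bar u_k=t_*^{-1}\int_0^{t_*}u_k(\m(t))\,dt$. Their sum $TSW(t_*)=\sum_k\bar u_k$ is the Time Averaged Social Welfare.

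\subsection{Gaussian Tools}

Besides Gaussian integration by parts and the Gaussian Poincar\'e inequality, we use three classical facts. Let $(X_a)$ and $(Y_a)$ be continuous centred Gaussian processes on a compact set.
\begin{enumerate}
\item \emph{Sudakov--Fernique} \cite{AT}. If $\E(X_a-X_{a'})^2\le\E(Y_a-Y_{a'})^2$ for all $a,a'$, then $\E\sup X\le\E\sup Y$.
\item \emph{Borell--TIS} \cite{AT}. If $\Var X_a\le v$ for all $a$, then $\Pr(\sup X>\E\sup X+y)\le e^{-y^2/2v}$ for $y>0$.
\item \emph{Pr\'ekopa} \cite{Pre}. If $f(x,y)$ is log-concave, then so is $\int f(x,y)\,dy$.
\end{enumerate}

\section{Learning in Random Group Games}\label{sec:results}

We first bound the payoffs at equilibrium, then compute the payoffs of learning, and finally raise the exploration rate.

\subsection{Every Equilibrium Performs Poorly}

\begin{theorem}\label{thm:eq}
For every $\gamma\in(0,1)$ there are $c,C,p_0>0$ such that, for each $p\ge p_0$, the following holds w.h.p. Every NE, and every QRE with any rates, satisfies
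\[
|SW(\m)|/N\le|\uu(\m)|/\sqrt N\le e^{-c\sqrt p}.
\]
Moreover, every $\m\in[-1,1]^N$ satisfies $|\uu(\m)|/\sqrt N\le C\Reg(\m)+e^{-c\sqrt p}$.
\end{theorem}

\begin{proof}[Proof Sketch]
Payoffs at $\m$ scale like $b(\m)^{p/2}$, so they are tiny unless $\m$ is nearly pure. With independent payoffs, a pure strategy is an NE with probability exactly $2^{-N}$. Negative correlation lowers this by a further exponential factor. That margin pays for a union bound over all strategies within average distance of order $p^{-1/2}$ of a pure one.
\end{proof}

\subsection{Learning Outperforms Every Equilibrium}

The welfare of learning is described by one function. With $g$ a standard Gaussian and $r\ge0$, put
\[
\chi_r(v)=\E\Big[\sqrt v\,g\,\coth\frac{\sqrt v\,g}{r}\Big],\qquad W(r)=\Big(2\int_0^\infty e^{-\chi_r(v)}\,dv\Big)^{1/2},
\]
where $\chi_0(v)=\sqrt{2v/\pi}$.

\begin{lemma}\label{lem:W}
$W$ is continuous and strictly decreasing, with $W(0)=\sqrt{2\pi}$. The function $rW(r)$ tends to zero as $r\to\infty$, and increases strictly up to its first global maximiser $r_c$.
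\end{lemma}

Let $\kappa=\kappa(\gamma)\in(0,2\pi)$ be the solution of $\int_\R e^{-\gamma|v|-\kappa v^2/2}\,dv=1$. Set
\[
\theta_c=\tfrac12\kappa\,r_cW(r_c).
\]
For $0\le\theta<\theta_c$, let $r_\theta\in[0,r_c)$ solve $\kappa\,rW(r)=2\theta$, and define
\[
V(\theta)=(1-\gamma)\,W(r_\theta).
\]
Thus $V$ is continuous and decreases strictly from $(1-\gamma)\sqrt{2\pi}$ to $(1-\gamma)W(r_c)>0$.

\begin{theorem}\label{thm:learn}
Fix $\gamma\in(0,1)$ and $0<\nu<\min(1,\theta_c)$, and let Assumption~\ref{ass:init} hold. There is $c>0$, and for each $\varepsilon>0$ there are $M$ and $p_0$, with the following property. Let $p\ge p_0$, let
\[
p^{\nu-3}\le T\le(\theta_c-\nu)\,p^{-2},
\]
and fix any horizon $t_*\ge M/T$. Then w.h.p.:
\begin{enumerate}[(a)]
\item $|\m(t)-\m(s)|^2\ge N/p$ for all $s,t\in[0,t_*]$ with $|t-s|\ge p$;
\item $SW(\m(t))\ge cN/p$ for all $t\in[p,t_*]$;
\item $\big|\frac pN SW(\m(t))-V(p^2T)\big|\le\varepsilon$ for all $t\in[M/T,t_*]$;
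\item $\frac1N\sum_k\big(p\,\bar u_k-V(p^2T)\big)^2\le\varepsilon$.
\end{enumerate}
\end{theorem}

Part (a) says that play does not settle, and part (c) is the trade-off between exploration and welfare. None of $c,M,p_0$ depends on the horizon. Part (d), Theorem~\ref{thm:eq} and Chebyshev's inequality give the comparison we set out to make.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:learn}, the constants can be chosen so that w.h.p.\ the following holds for every NE and every QRE $\m$. We have $TSW(t_*)>e^{c\sqrt p}\,|SW(\m)|$, and $\bar u_k>u_k(\m)$ for at least $(1-\varepsilon)N$ agents.
\end{corollary}

By the last part of Theorem~\ref{thm:eq}, learning also earns more welfare than every joint strategy whose average regret is $o(1/p)$.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:learn}]
There are three steps.

\paragraph*{Step 1: Reduction to one agent.} As $N\to\infty$, a typical score $z_k$ follows a scalar process $Z$. It is driven by a Gaussian noise with covariance $\frac12b(t,s)^{p-1}$, where $b(t,s)$ is the agreement between play at times $t$ and $s$. A memory term records the reaction of the other agents.

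\paragraph*{Step 2: Short times.} The noise decorrelates once a fraction of order $1/p$ of the agents have switched action. The switching rate depends on the density of $Z$ at zero, which we write as $r/p$. We show that this density is locally flat. This closes an equation for the covariance, and the noise turns out to have diffusion constant $W(r)/2r$. An agent tends to switch to an action while that action is paying well. The resulting gain is $W(r)/p$ per agent, of which competition removes the fraction $\gamma$.

\paragraph*{Step 3: Long times.} After a change of clock, the density $P$ of $\zeta=pTZ$ approximately solves
\[
\partial P=P''+\Big[\Big(\gamma\rho\sgn\zeta+\frac{2\rho}{W(\theta\rho)}\,\zeta\Big)P\Big]',\qquad\rho=P(0),\quad\theta=p^2T.
\]
The inward drift increases with $\rho$, so a comparison principle holds. Stationary solutions correspond to $\kappa\rho W(\theta\rho)=2$. For $\theta<\theta_c$, comparison traps $\rho$ near the smallest root, and this keeps Step 2 valid at all times.
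\end{proof}

\subsection{The Effect of Further Exploration}

\begin{theorem}\label{thm:much}
Fix $\gamma\in(0,1)$ and let Assumption~\ref{ass:init} hold.
\begin{enumerate}[(a)]
\item Suppose that $p^2T\to\theta\in(\theta_c,\infty)$ as $p\to\infty$, and let $\varepsilon>0$. There is $M$ such that, for all large $p$, some $t\in[p,M/T]$ satisfies $SW(\m(t))\le\varepsilon N/p$ w.h.p.
\item There is $C$ such that, if $p$ is large and $T\ge Cp^{-2}\ln p$, then w.h.p.\ Q-Learning converges to a QRE as $t\to\infty$.
\end{enumerate}
\end{theorem}

So Theorem~\ref{thm:learn}(b) fails above $\theta_c$. In case (b), Theorem~\ref{thm:eq} shows that the long-run welfare per agent is at most $e^{-c\sqrt p}$.

\subsection{Discussion of Results}

Both restrictions on $\gamma$ have a role. At $\gamma=1$ the welfare is identically zero. At $\gamma=0$ the expected number of pure NE is one, and the union bound behind Theorem~\ref{thm:eq} has no margin.

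The results have limits. We send $N\to\infty$ with the horizon fixed, so Theorem~\ref{thm:learn} says nothing about $t\to\infty$ in one finite game. We need two actions, Gaussian payoffs, Gaussian initial Q-values and a large $p$, and we have not estimated $p_0$. The condition $T\ge p^{\nu-3}$ keeps the memory term small over one correlation time. It excludes the replicator dynamics, $T=0$. Finally, we do not prove convergence for $T$ between $\theta_cp^{-2}$ and $Cp^{-2}\ln p$.

\section{Conclusion}

In random competitive games played in large groups, equilibrium forces so much mixing that almost all payoff averages out. In the regime of Theorem~\ref{thm:learn}, Q-Learning stays close to pure play, keeps moving, and earns far more than any equilibrium. Exploration reduces this gain along an explicit curve and, past an explicit threshold, no longer sustains it. It remains open whether learning also beats every equilibrium in small groups, in particular in polymatrix games, and for how long the gain lasts at a given $N$.

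\section*{Appendix}

\subsection*{Results on Equilibria}

Put $c_{kk}=1$ and $c_{kl}=-\gamma/(p-1)$ for $k\neq l$. By the definition of the game,
\[
\Cov\big(u_k(\m),u_l(\m')\big)=c_{kl}\binom{N-1}{p-1}^{-1}\sum_{S\ni k,l}\ \prod_{j\in S}\frac{1+m_jm_j'}2 .
\]
We obtain $h_k$ from $u_k$ by differentiating in $m_k$, and $n_k$ by setting $m_k=0$. Sampling the other members of $S$ with replacement changes a diagonal entry by $O(1/N)$ and any other entry by $O(1/N^2)$. Hence, with $b=b(\m,\m')$ and up to errors of operator norm $O(1/N)$ uniformly in $\m,\m'$,
\begin{equation}\label{eq:cov}
\begin{aligned}
\E\,\h(\m)\h(\m')^\top&=\tfrac12b^{p-1}I-\tfrac{\gamma}{4N}b^{p-2}\,\m'\m^\top,\\
\E\,\n(\m)\h(\m')^\top&=-\tfrac{\gamma}{4N}b^{p-2}\,\one\m^\top,\\
\E\,\n(\m)\n(\m')^\top&=\tfrac12b^{p-1}I-\tfrac{\gamma}{4N}b^{p-2}\,\one\one^\top .
\end{aligned}
\end{equation}

For a $p$-tensor $\Psi$ on $\R^{2N}$ define
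\[
\mathcal G(\Psi)=\frac{N^{(p-1)/2}}{(p-1)!}\binom{N-1}{p-1}^{-1/2}\sum U_{k_1}^{\{k_1,\dots,k_p\}}(s_1,\dots,s_p)\,\Psi_{(k_1,s_1),\dots,(k_p,s_p)},
\]
where the sum runs over distinct agents $k_i$ and their actions $s_i$. Each payoff occurs $(p-1)!$ times, and the covariance matrix of the payoffs has norm at most $3/2$. So $\Var\mathcal G(\Psi)\le2|\Psi|^2$ for large $N$. Note that $|\x|^2=Nb(\m)$. With $\hat\x=\x/|\x|$ and $\hat\rr(\m)=\rr(\m)/b(\m)^{(p-1)/2}$, we therefore have
\begin{equation}\label{eq:tensor}
\langle\vv,\hat\rr(\m)\rangle=\mathcal G(\vv\otimes\hat\x^{\otimes(p-1)}).
\end{equation}

\begin{lemma}\label{lem:norm}
For large $p$, w.h.p.\ all $\m$ satisfy $|\rr(\m)|\le p\sqrt N\,b(\m)^{(p-1)/2}$ and $\|\nabla\rr(\m)\|\le p^2b(\m)^{(p-2)/2}$. The same bounds hold for $\h$ and $\n$.
\end{lemma}

\begin{proof}
The unit sphere of $\R^{2N}$ has a $\frac1{2p}$-net of size at most $(5p)^{2N}$. The supremum of $|\mathcal G|$ over products of $p$ unit vectors is at most twice its maximum over products of net points. So it exceeds $p\sqrt N$ with probability at most $2(5p)^{2Np}e^{-p^2N/16}$, which tends to zero. The bounds follow by multilinearity.
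\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Let $\varepsilon>0$ be small in terms of $\gamma$, and put
\[
J=\lceil20\sqrt p/\varepsilon\rceil,\qquad\Omega=\Big\{\m:\sum_k(1-|m_k|)\le\varepsilon N/J\Big\}.
\]
We always have $|\uu|\le|\rr|$. Outside $\Omega$ we have $b(\m)\le1-\varepsilon/2J$, so Lemma~\ref{lem:norm} gives $|\uu|\le e^{-c\sqrt p}\sqrt N$. It remains to treat $\Omega$.

\emph{A grid.} For $\m\in\Omega$ choose signs $s_k$ with $s_km_k\ge0$. Put $j_k=\lfloor J(1-|m_k|)\rfloor$ and $m_k'=s_k(1-j_k/J)$. Then $|\m-\m'|\le\sqrt N/J$ and $\sum_kj_k\le\varepsilon N$. The number of possible pairs $(\mathbf s,\m')$ is at most $2^N\binom{N+\lfloor\varepsilon N\rfloor}{N}\le2^Ne^{\gamma N/100}$.

\emph{One grid point.} Let $\hat\h=\h/b^{(p-1)/2}$. By \eqref{eq:cov}, the covariance $\Sigma$ of $\hat\h(\m')$ satisfies
\[
\Sigma^{-1}\succeq(2-O(1/N))I+\gamma\,\m'\m'^\top/N,\qquad\det\Sigma^{-1}=O(2^N).
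\]
In the density we use $y^2\ge y-\frac14$ with $y=\langle\m',\hat\h\rangle/N$. We bound the indicator of the event below by $\exp\big(\sqrt\varepsilon N-\sum_k(s_k\hat h_k)_-/\sqrt\varepsilon\big)$. With $g\sim N(0,\frac12)$, this gives
\[
\Pr\Big(\sum_k(s_k\hat h_k(\m'))_-\le\varepsilon N\Big)\le O(1)\,e^{(\gamma/8+\sqrt\varepsilon)N}\prod_k\E\exp\Big(-\frac{\gamma|m_k'|g}2-\frac{g_-}{\sqrt\varepsilon}\Big).
\]
In the $k$th factor, the event $g<0$ contributes at most $\sqrt\varepsilon$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the event $g>0$ contributes at most $\frac12\big(1-\frac{\gamma|m_k'|}{2\sqrt\pi}+\frac\gamma{16}\big)$. The average of the $|m_k'|$ is at least $0.99$, and $\frac3{16}-\frac{0.99}{2\sqrt\pi}<-0.09$. So the probability is $O(2^{-N}e^{-0.08\gamma N})$.

\emph{Near one grid point.} For any two strategies,
\[
|\hat\x_1^{\otimes(p-1)}-\hat\x_2^{\otimes(p-1)}|^2\le p\,|\hat\x_1-\hat\x_2|^2\le p\,|\m_1-\m_2|^2/N.
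\]
Consider the process $\langle\vv,\hat\rr(\m)-\hat\rr(\m')\rangle$, indexed by $|\vv|=1$ and $|\m-\m'|\le\sqrt N/J$. By \eqref{eq:tensor}, its variance is at most $2p/J^2$. Its increments have variance at most $4p(|\vv_1-\vv_2|^2/J^2+|\m_1-\m_2|^2/N)$. Sudakov--Fernique comparison with a linear process bounds its expected supremum by $5\sqrt{pN}/J$. By Borell--TIS, except with probability $2e^{-2N}$,
\[
\sup_\m|\hat\rr(\m)-\hat\rr(\m')|\le10\sqrt{pN}/J\le\varepsilon\sqrt N/2\qquad\text{and}\qquad|\hat\rr(\m')|\le5\sqrt N .
\]

A union bound over the grid now shows that, w.h.p., every $\m\in\Omega$ satisfies
\[
\sum_k(s_kh_k(\m))_-\ge\tfrac12\varepsilon N\,b(\m)^{(p-1)/2},\qquad|\uu(\m)|\le6\sqrt N\,b(\m)^{(p-1)/2}.
\]
At an NE or a QRE we have $s_kh_k\ge0$ for all $k$, so $\Omega$ contains none. Also $|h_k|-m_kh_k\ge(s_kh_k)_-$, so $|\uu|/\sqrt N\le(12/\varepsilon)\Reg$ on $\Omega$.
\end{proof}

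\begin{proof}[Proof of Theorem~\ref{thm:much}(b)]
Let $\alpha(t)=\frac1N\sum_k\phi'(z_k(t))=2(1-b(\m(t)))$. For large $C$, w.h.p.\ $\alpha(0)\ge50p^{-1}\ln p$. As long as $\alpha\ge40p^{-1}\ln p$, Lemma~\ref{lem:norm} gives $|\h|\le p^{-8}\sqrt N$ and $\|\nabla\h\|\le p^{-7}$. Then $|\z(t)-e^{-Tt}\z(0)|\le p^{-6}\sqrt N$. Since $\phi'$ is $1$-Lipschitz and decreases in $|z|$, it follows that $\alpha(t)\ge\alpha(0)-p^{-6}$. So these bounds hold forever. Differentiating \eqref{eq:QL} shows that $|\dot\z|$ decays at rate at least $T-p^{-7}>0$. Hence $\z$ converges to a rest point.
\end{proof}

\subsection*{The Mean-Field Limit}

The one-agent system is as follows. Let $Z(0)\sim N(0,\sigma^2/(pT)^2)$, let $\eta$ be an independent centred Gaussian process with covariance $\xi(t,s)$, and put $X=\phi(Z)$. We require
\begin{equation}\label{eq:MF}
\begin{aligned}
\dot Z(t)&=\eta(t)-f(t)-TZ(t),\qquad f(t)=\int_0^tK(t,s)X(s)\,ds,\\
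\partial_tG(t,s)&=-TG(t,s)-\int_s^tK(t,u)\phi'(Z(u))G(u,s)\,du,\qquad G(s,s)=1,
\end{aligned}
\end{equation}
where the deterministic kernels are
\[
b(t,s)=\frac{1+\E X(t)X(s)}2,\quad R(t,s)=\E[\phi'(Z(t))G(t,s)],\quad\xi=\tfrac12b^{p-1},\quad K=\tfrac\gamma4b^{p-2}R.
\]
Note that $0\le\xi\le\frac12$. With $K$ held fixed, $G(t,s)$ is the derivative of $Z(t)$ with respect to $\eta(s)$, and $G(t,0)$ is its derivative with respect to $Z(0)$. So for a linear functional $Y$ of $\eta$, integration by parts gives
\begin{equation}\label{eq:IBP}
\E[g(Z(t))Y]=\E\Big[g'(Z(t))\int_0^tG(t,s)\Cov(\eta(s),Y)\,ds\Big].
\end{equation}
By \eqref{eq:QL}, the time average of $m_kh_k$ equals $\Phi(z_k)$, where
\[
\Phi(z)=\frac1{t_*}\Big(\ln\cosh z(t_*)-\ln\cosh z(0)+T\int_0^{t_*}z\,\phi(z)\,dt\Big).
\]

\begin{proposition}\label{prop:MF}
Fix a large $p$ and any $T,t_*>0$. The system \eqref{eq:MF} has a solution on $[0,t_*]$, with $b$ and $R$ Lipschitz, such that, in probability and uniformly in $s,t$,
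\[
b(\m(t),\m(s))\to b(t,s),\qquad\frac{SW(\m(t))}N\to w(t):=(1-\gamma)\int_0^t\xi(t,s)R(t,s)\,ds .
\]
The empirical variance of $\bar u_1,\dots,\bar u_N$ is at most $2\Var\Phi(Z)+2t_*^{-2}\iint_{[0,t_*]^2}\xi+o(1)$ in probability.
\end{proposition}

\begin{proof}
\emph{Discretisation.} Take a small step $\delta$ dividing $t_*$, and independent standard Gaussian vectors $\mathbf g^i$. Set $\z^0=\z(0)$, $\m^i=\phi(\z^i)$ and
\[
\z^{i+1}=\z^i+\delta(\HH^i-T\z^i),\qquad\HH^i=\h(\m^i)+\delta\mathbf g^i .
\]
By Lemma~\ref{lem:norm} and Gronwall's inequality, w.h.p.\ $|\z(t)-\z^i|\le C\delta\sqrt N$ whenever $|t-i\delta|\le\delta$. Here $C$ does not depend on $N$ or $\delta$. So the agreements, $SW/N$ and the empirical standard deviation of the $\bar u_k$ change by $O(\delta)$. For the last of these we use that $\Phi$ and $\n$ are Lipschitz.

Define the scalar recursion
\[
Z^{i+1}=Z^i+\delta\Big(\eta^i-\delta\sum_{j<i}K^{ij}X^j-TZ^i\Big),\qquad\E\eta^i\eta^j=\xi^{ij}+\delta^21_{i=j}.
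\]
Here $G^{ij}=\delta^{-1}\partial Z^i/\partial\eta^j$, and $X,b,R,\xi,K$ are defined as above. In particular $R^{ij}=0$ for $j\ge i$.

\emph{The limit $N\to\infty$.} Put $\boldsymbol\eta^i=\HH^i+\delta\sum_{j<i}K^{ij}\m^j$. We claim that the empirical law of the coordinates of $(\z^0,\boldsymbol\eta^0,\dots,\boldsymbol\eta^{i-1})$ converges in probability to the law of $(Z^0,\eta^0,\dots,\eta^{i-1})$, in the quadratic Wasserstein distance. This holds for $i=0$. Assume it for $i$.

For $j\le i$, the coordinates of $\z^j$ are the same Lipschitz function of these variables as $Z^j$ is. So the agreements up to step $i$ converge. Let $\Xi$ be the covariance matrix of $(\eta^j)_{j<i}$, and set $\vv^j=\sum_{l<i}(\Xi^{-1})_{jl}\boldsymbol\eta^l$. Integration by parts gives
\[
\langle\m^l,\vv^j\rangle/N\to\delta R^{lj}\qquad(l\le i,\ j<i).
\]
Each $\HH^j$ is a linear observation of the Gaussian payoffs and noises, chosen as a function of $\z^0$ and the earlier observations. The usual conditioning formulas therefore apply, with the points $\m^j$ treated as fixed. Let $\Sigma\succeq\delta^2I$ be the resulting covariance of $\HH=(\HH^j)_{j<i}$. By \eqref{eq:cov},
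\[
(\Sigma\vv)^l=\boldsymbol\eta^l-\delta\sum_jK^{lj}\m^j+o(\sqrt N)=\HH^l+o(\sqrt N).
\]
Hence $\Sigma^{-1}\HH=\vv+o(\sqrt N)$. By \eqref{eq:cov} again, the conditional mean of $\HH^i$ is
\[
\sum_{j<i}\xi^{ij}\vv^j-\delta\sum_{j<i}K^{ij}\m^j+o(\sqrt N).
\]
Let $\varsigma^2$ be the conditional variance of $\eta^i$ given its predecessors. The conditional covariance of $\HH^i$ is $\varsigma^2I$, up to a matrix of bounded rank and norm and a matrix of norm $o(1)$. So $\boldsymbol\eta^i=\sum_j\xi^{ij}\vv^j+\varsigma\mathbf g+o(\sqrt N)$ for a fresh standard Gaussian vector $\mathbf g$. This matches the conditional law of $\eta^i$, and proves the claim.

\emph{Payoffs.} The claim and integration by parts give
\[
\langle\m^i,\HH^i\rangle/N\to\delta\sum_{j<i}\big(\xi^{ij}R^{ij}-K^{ij}\,\E X^iX^j\big).
\]
Now condition on $\z^0$ and all the $\HH^j$. By \eqref{eq:cov}, $\n(\m^i)$ has mean $-\delta\sum_jK^{ij}\one+o(\sqrt N)$. The joint covariance of these vectors is dominated by the unconditioned one in \eqref{eq:cov}. So $\frac1N\sum_kn_k(\m^i)\to-\delta\sum_jK^{ij}$. Also, the time average of $\n$ has empirical variance at most the average of the $\xi^{ij}$, plus $o(1)$. Since $2bK=\gamma\xi R$, we obtain the discrete form of each assertion, up to $O(\delta)$.

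\emph{The limit $\delta\to0$.} We have $G^{j+1,j}=1$ and
\[
G^{i+1,j}=(1-\delta T)G^{ij}-\delta^2\sum_{j<l<i}K^{il}\phi'(Z^l)G^{lj}.
\]
By induction $|G^{ij}|\le c_{i-j}$, where $c_1=1$ and $c_{i+1}=c_i+\delta^2\sum_{0<l<i}c_lc_{i-l}$. The sums $P_i=\delta\sum_{l\le i}c_le^{-2\delta l}$ satisfy $P_{i+1}\le e^{-2\delta}(\delta+P_i+\delta P_i^2)$. Hence $P_i\le1$, and so $c_i\le1+e^{2\delta i}$.

It follows that $G^{ij}$ changes by $O(\delta)$ when $i$ increases by one. The same holds for $j$, because $G^{ij}-G^{i,j+1}$ solves the same recursion with initial value $O(\delta)$ and forcing $O(\delta^2)$ per step. Also $\E|Z^{i+1}-Z^i|=O(\delta)$. By Arzel\`a--Ascoli, $b$ and $R$ converge uniformly along a subsequence to Lipschitz limits. The Gaussian step functions $\eta$ then converge in law in $L^2[0,t_*]$ to a process with continuous paths. By Gronwall's inequality, $Z$ and $G$ depend continuously on the noise and on $K$. So the limit solves \eqref{eq:MF}, and the assertions pass to the limit.
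\end{proof}

\subsection*{The Short Time Scale}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
The function $y\coth(y/r)$ increases strictly in $r$, and lies between $\max(|y|,r)$ and $|y|+r$. This gives continuity, monotonicity and $W(r)=O(e^{-r/4})$. Direct integration gives $W(0)^2=2\pi$. With $r=e^x$ and $v=r^2e^y$,
\[
(rW(r))^2=2\int_\R\exp\big(4x+y-e^x\chi_1(e^y)\big)\,dy .
\]
The function $\ln(e^s\coth e^s)$ is convex, since its derivative is $1-2e^s/\sinh(2e^s)$. So $\chi_1(e^y)$ is an average of log-convex functions, and is log-convex. The integrand is therefore log-concave. By Pr\'ekopa's theorem, $\ln(rW(r))$ is concave in $\ln r$, which proves the last claim.
\end{proof}

From now on we study a solution of \eqref{eq:MF} as $p\to\infty$, with $T\ge p^{\nu-3}$ and $p^2T\to\theta\in[0,\infty)$. Put
\[
L=\ln p,\qquad\tau=\frac1{p^2T},\qquad A=pT=\frac1{p\tau},\qquad\ell=\tau L^8,\qquad\ep=p^{-\nu/5}.
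\]
Here $\tau$ will be the order of the correlation time of $\eta$, and $1/A$ the order of $Z$. We have $c\le\tau\le p^{1-\nu}$. Let $\zeta=AZ$, and let $\phi_A(y)=\phi'(y/A)/2A$, which is a probability density. Define
\[
\rho(t,y)=\E\,\phi_A(\zeta(t)-y),\qquad\rho(t)=\rho(t,0),\qquad a(t)=\E\,\phi'(Z(t))=2A\rho(t).
\]
The weight $\omega(u)=(1+Tu)^{-2}$ on $[0,\infty)$ satisfies $e^{-Tu}\le\frac4e\omega(u)$ and $\omega*\omega\le\frac8T\omega$.

\begin{definition}
Fix constants $0<\rho_-<\rho_+$ and $B$. The solution is \emph{regular up to $t_1$} if, for all $0\le s\le t\le t_1$:
\begin{enumerate}[(R1)]
\item $\rho_-\le\rho(t)\le\rho_+$;
\item $\sup_y\rho(t,y)\le B$;
\item $1-b(t,s)\ge L^2/p$ whenever $t-s\ge\ell$;
\item $|R(t,s)|\le2a(t)\,\omega(t-s)$.
\end{enumerate}
\end{definition}

In Lemmas~\ref{lem:resp}--\ref{lem:comp} we assume that $p$ is large, that the solution is regular up to $t_1$, and that all times lie in $[0,t_1]$. We will improve each of the four conditions. Constants and $o(1)$ terms may depend on $\gamma,\sigma,\nu,\theta,\rho_\pm,B$, but not on the times, on $t_1$ or on $t_*$. A quantity is \emph{negligible}, written $\negl$, if it is $O(p^{-j})$ for every $j$ with the same uniformity.

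Three facts are used repeatedly. By (R3), $b^{p-2}$ and $\xi$ are negligible at lags of at least $\ell$. By (R2), $Z(t)$ lies in any given unit interval with probability $O(BA)$. By Jensen's inequality applied to $e^{\eta^2/2}$, the average of $|\eta|$ over any given interval exceeds $L$ with negligible probability.

\begin{lemma}\label{lem:resp}
We have $\int_0^t|K(t,s)|\,ds\le\lambda:=CL^8/p$. For every initial value and every driving path, $|G(t,s)-1|\le\ep$ when $t-s\le2\ell$, and $|G(t,s)|\le\frac32\omega(t-s)$ for all $s\le t$.
\end{lemma}

\begin{proof}
The first bound follows from (R1), (R3) and (R4), since $A\ell=L^8/p$. The second follows from Gronwall's inequality, since $(T+\lambda)\ell=O(L^{16}p^{-\nu})$. In particular $K(t,u)\ge0$ for $t-u\le\ell$.

Let $G_0$ solve the equation for $G$ with the integral restricted to $u\ge t-\ell$. We claim that $G_0>0$ and $\partial_tG_0>-(T+2\lambda)G_0$. This is true at $t=s$. If it is true before time $t$, then $0<G_0(u,s)\le e^{(T+2\lambda)\ell}G_0(t,s)<2G_0(t,s)$ for all $u$ in the integral. So it is true at $t$, and the claim follows by continuity. The integral is therefore nonnegative, and $0<G_0(t,s)\le e^{-T(t-s)}$.

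Variation of constants gives
\[
G(t,s)=G_0(t,s)-\int_s^tG_0(t,u)\int_{s\le v\le u-\ell}K(u,v)\phi'(Z(v))G(v,s)\,dv\,du .
\]
Here $|K(u,v)|\le\negl\cdot\omega(u-v)$. So the finite number $Q=\sup_t|G(t,s)|/\omega(t-s)$ satisfies $Q\le\frac4e+\negl\cdot Q$. Hence $Q\le\frac32$.
\end{proof}

We next record a crude bound on the switching rate. For all real $u,v$,
\begin{equation}\label{eq:Fbound}
\max\{\phi'(u),\ \phi'(v),\ 1-\phi(u)\phi(v)\}\le4e^{-2(|u|-|u-v|)_+}.
\end{equation}
Let $0\le t-s\le2\ell$ and $d=4L(t-s)$. Outside a negligible event, $|Z(s)-e^{T(t-s)}Z(t)|\le d$. In that case $1-X(t)X(s)\le4e^{-2(|Z(t)|-d)_+}$. Summing over unit intervals gives
\begin{equation}\label{eq:crude}
1-b(t,s)\le CA\big(1+L(t-s)\big),\qquad\text{and so}\qquad\xi(t,s)\ge c\ \text{ if }\ t-s\le\tau/L .
\end{equation}
The next lemma makes this exact to leading order.

\begin{lemma}\label{lem:flat}
Let $0<t-s\le2\ell$ and $Y=\int_s^t\eta$. Then
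\[
a(s)=(1+O(\ep))\,a(t),\qquad1-b(t,s)=(1+O(\ep))\,\tfrac12a(t)\,\E[Y\coth Y].
\]
\end{lemma}

\begin{proof}
Let $H(u,v)$ be one of the three functions in \eqref{eq:Fbound}. The third equals $\cosh(u-v)/(\cosh u\cosh v)$. So $\ln H$ is Lipschitz in each case, and $\int H(u,u-y)\,du$ equals $2$, $2$ and $2y\coth y$ respectively. Since $a(t)\ge cA$, it suffices to find one number $Q$ such that, in all three cases,
\begin{equation}\label{eq:flat}
\E H(Z(t),Z(s))=(1+O(\ep))\,Q\ \E\!\int H(u,u-Y)\,du+\negl .
\end{equation}

\emph{Removing the drift.} Let $\Lambda=\tau p^{\nu/2}$, $t_0=(t-\Lambda)_+$ and $U=Z(t_0)+\int_{t_0}^t\eta$. We may assume that $\int_{t_0}^t|\eta|\le\Lambda L$. If $|Z(t_0)|\ge10\Lambda L$, then $Z(t),Z(s),U,U-Y$ share a sign and exceed $\Lambda L$ in size. Then $H$ is negligible at both $(Z(t),Z(s))$ and $(U,U-Y)$. Otherwise $|Z|\le12\Lambda L$ on $[t_0,t]$, and the drift moves $Z$ by at most $\lambda\Lambda+12T\Lambda^2L\le\ep$. So in \eqref{eq:flat} we may replace $(Z(t),Z(s))$ by $(U,U-Y)$.

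\emph{Two Gaussian directions.} Let $g_1=Y/\sqrt{\Var Y}$ and $c_1(u)=\Cov(\eta(u),g_1)$, so that $|c_1|\le1$. By \eqref{eq:crude}, $\Var Y\ge c(t-s)\min(t-s,\tau/L)$. Hence $c_1(u)$ is negligible for $u\le t-3\ell$.

Suppose that $t>\Lambda$, and let $Y'=\int_{t_0+\ell}^{t-3\ell}\eta$. Its covariance with $g_1$ is negligible, and $\Var Y'\ge c\Lambda\tau/L$ by \eqref{eq:crude}. Let $g_2$ be the normalised component of $Y'$ orthogonal to $g_1$. Then $c_2(u)=\Cov(\eta(u),g_2)$ is at least $-\negl$ everywhere, because $\xi\ge0$. It is negligible for $u\le t_0$.

The process $\eta^\circ=\eta-c_1g_1-c_2g_2$ is independent of $(g_1,g_2)$. By Lemma~\ref{lem:resp}, driving \eqref{eq:MF} by $\eta^\circ$ with the same $K$ changes $Z(t_0)$ by at most $\negl\cdot(|g_1|+|g_2|)$. Therefore
\[
U=U^\circ+\sigma_1g_1+\sigma_2g_2+\negl\cdot(|g_1|+|g_2|),
\]
where $U^\circ$ is independent of $(g_1,g_2)$ and $\sigma_i=\int_{t_0}^tc_i$. We have $|\sigma_1|\le4\ell$ and $\sigma_2\ge\sqrt{\Var Y'}-\negl\ge c\tau p^{\nu/4}/L$. If $t\le\Lambda$, the same representation and bounds hold with $g_2=AZ(0)/\sigma$ and $\sigma_2=\sigma/A$.

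\emph{Integrating out $g_2$.} Up to the errors allowed in \eqref{eq:flat}, its left side equals
\[
\E\int H(u,u-Y)\,q_{\sigma_2^2}(u-\sigma_1g_1-U^\circ)\,du .
\]
By \eqref{eq:Fbound}, we may restrict to $|g_1|\le L$ and $|u|\le5\ell L$. If $|U^\circ|\le2L\sigma_2$, the Gaussian density equals $q_{\sigma_2^2}(U^\circ)$ up to a factor $1+O(\ell L^2/\sigma_2)=1+O(\ep)$. Otherwise both densities are negligible. Since $U^\circ$ is independent of $Y$, we obtain \eqref{eq:flat} with $Q=\E\,q_{\sigma_2^2}(U^\circ)$.
\end{proof}

Define
\[
r(t)=\tfrac12p\,a(t)=\rho(t)/\tau,\qquad D(t)=\int_{(t-\ell)_+}^t\xi(t,s)\,ds .
\]

\begin{lemma}\label{lem:local}
We have $D(t)\le C\tau$ for all $t$, and $2r(t)D(t)=W(r(t))+o(1)$ for $t\ge\ell$. Moreover, $1-b(t,s)\ge2L^2/p$ whenever $t-s\ge\ell/2$.
\end{lemma}

\begin{proof}
Let $r=r(t)$, which is bounded. For $v<u$ in $[(t-2\ell)_+,t]$, put
\[
x=r(u-v),\qquad\Delta(u,v)=r^2\iint_{[v,u]^2}\xi\ \le\ x^2/2 .
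\]
Since $\chi_r(\Delta)\le CL^8$, Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:closed}
p(1-b(u,v))=\chi_r(\Delta)+o(1),\qquad\xi(u,v)=(1+o(1))\,\tfrac12e^{-\chi_r(\Delta)} .
\end{equation}
So $\xi\ge c$ for $x\le1$. This gives $\Delta\ge c\min(x,x^2)$, and then $\xi\le Ce^{-c\sqrt x}$. In particular $D(t)\le C\tau$.

Let $\Delta_*(x)$ solve $\Delta_*''=e^{-\chi_r(\Delta_*)}$ with $\Delta_*(0)=\Delta_*'(0)=0$, and put $\xi_*=\Delta_*''/2$. Then $\Delta_*(x)=\iint_{[0,x]^2}\xi_*(|y-y'|)\,dy\,dy'$. Let $d(x)$ be the supremum of $|\xi(u,v)-\xi_*(r(u-v))|$ over pairs with $r(u-v)\le x$. Then
\[
|\Delta(u,v)-\Delta_*(x)|\le2x\int_0^xd(y)\,dy .
\]
Fix $x_0$. On $[0,x_0]$ we have $\sqrt{\Delta_*(x)}\ge c(x_0)x$, and $\chi_r(v)$ is $1$-Lipschitz as a function of $\sqrt v$. So \eqref{eq:closed} gives $d(x)\le o(1)+C(x_0)\int_0^xd$. By Gronwall's inequality, $d(x_0)=o(1)$.

The bound $Ce^{-c\sqrt x}$ also holds for $\xi_*$, by the same argument as for $\xi$. For $t\ge\ell$ we conclude that
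\[
2rD(t)=2\int_0^\infty\xi_*+o(1)=\Delta_*'(\infty)+o(1).
\]
Multiplying the equation for $\Delta_*$ by $\Delta_*'$ and integrating gives $\Delta_*'(\infty)=W(r)$.

For $\ell/2\le t-s\le2\ell$, \eqref{eq:closed} gives $p(1-b(t,s))\ge cL^4$. For $t-s>2\ell$, let $Y=\int_{t-\ell}^t\eta$, so that $\Var Y\ge c\tau^2L^8$. The covariance of $\eta(u)$ and $Y$ is nonnegative, and is negligible for $u\le t-2\ell$. By \eqref{eq:IBP} and Lemma~\ref{lem:resp},
\[
\E[(X(t)-X(s))Y]\ge\tfrac12a(t)\Var Y .
\]
On $[-1,1]$ we have $|y-y'|\le1-yy'$. So the left side is at most $2L\sqrt{\Var Y}\,(1-b(t,s))+\negl$. Hence $1-b(t,s)\ge cL^3/p$.
\end{proof}

At lags up to $\ell$, Lemma~\ref{lem:resp} and \eqref{eq:crude} give $R=(1+O(\ep))a(t)$ and $K=(1+O(\ep))\gamma A\rho(t)\xi$. Longer lags contribute negligibly to $w$ and $f$. Lemma~\ref{lem:local} therefore yields $|w(t)|\le C/p$ for all $t$, and
\begin{equation}\label{eq:welfare}
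p\,w(t)=(1-\gamma)\,W(\theta\rho(t))+o(1)\qquad(t\ge\ell).
\end{equation}

\subsection*{The Long Time Scale}

It remains to control $\rho(t)$. Define a clock $\Theta$ and an increasing function $\beta$ by
\[
\Theta(t)=A^2\int_0^tD(s)\,ds,\qquad\beta(\rho)=\frac{2\rho}{W(\theta\rho)} .
\]
Since $A^2\tau=T$, Lemma~\ref{lem:local} gives $\Theta'\le CT$ for all $t$, and
\begin{equation}\label{eq:clock}
T=\big(\beta(\rho(t))+o(1)\big)\,\Theta'(t)\qquad(t\ge\ell).
\end{equation}
Let $g$ be a $C^2$ function whose derivatives have polynomial growth. By \eqref{eq:IBP} with $Y=\eta(t)$ and Lemma~\ref{lem:resp},
\begin{equation}\label{eq:FP}
\frac d{dt}\E g(\zeta(t))=\Theta'\,\E\big[(1+O(\ep))\,g''(\zeta)\big]-\E\big[(Af+T\zeta)\,g'(\zeta)\big].
\end{equation}
The $O(\ep)$ bound holds for every path, and so does $|Af|\le2\rho_+\Theta'$.

Let $t\ge\ell$. The event $|Z(t)|\le10\ell L$ has probability $O(L^9/p)$. Outside it and a negligible event, $X=\sgn\zeta(t)+o(1)$ throughout $[t-\ell,t]$. Thus
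\begin{equation}\label{eq:drift}
\E\,\big|Af(t)/\Theta'(t)-\gamma\rho(t)\sgn\zeta(t)\big|=o(1)\qquad(t\ge\ell).
\end{equation}

Finally, $Z(t)=e^{-Tt}Z(0)+\int_0^te^{-T(t-s)}(\eta-f)\,ds$. The integral of $\eta$ has variance at most $(\sup D+\negl)/T$, and $|Af|\le CT$. Hence
\begin{equation}\label{eq:moment}
\E\,\zeta(t)^2\le C .
\end{equation}

\begin{lemma}\label{lem:heat}
There is $C_0$, depending only on $\rho_+$ and $\theta$, such that the following holds for each fixed $\delta\in(0,1]$, uniformly in $t$ and $y$. If $\Theta(t)\ge\delta$, define $t_0$ by $\Theta(t)-\Theta(t_0)=\delta$. Then
\[
\big|\rho(t,y)-\E\,q_{2\delta}\big(\zeta(t_0)-e^{T(t-t_0)}y\big)\big|\le C_0B\sqrt\delta+o(1).
\]
If $\Theta(t)<\delta$, the same bound holds with the expectation replaced by $q_{\sigma^2+2\Theta(t)}(e^{Tt}y)$.
\end{lemma}

\begin{proof}
Let $\psi_u=q_{2u}*\phi_A$, so that $\partial_u\psi_u=\psi_u''$. For any centre $y'$ and $v=\zeta(s)-y'$, (R2) gives
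\[
\E|\psi_u'(v)|\le\frac{CB}{\sqrt u},\qquad\E|\psi_u''(v)|\le CB\min(u^{-1},A^{-2}),\qquad\E|v\psi_u'(v)|\le CB,
\]
with absolute constants. For the first two, put the derivatives on $q_{2u}$, or use $|\phi_A''|\le4A^{-2}\phi_A$. For the third, use $v\psi_u'=(vq_{2u})'*\phi_A+q_{2u}*(v\phi_A')$ and $|v\phi_A'(v)|\le CA^{-1}e^{-|v|/A}$.

Take $t_0=0$ in the second case, and consider
\[
s\mapsto\E\,\psi_{\Theta(t)-\Theta(s)}\big(\zeta(s)-e^{T(t-s)}y\big),\qquad t_0\le s\le t .
\]
At $s=t$ it equals $\rho(t,y)$. At $s=t_0$ it equals the stated expression up to $o(1)$, because $A\to0$. By \eqref{eq:FP}, its derivative is at most
\[
O(\ep)\,\Theta'\,\E|\psi''|+2\rho_+\Theta'\,\E|\psi'|+T\,\E|v\psi'|
\]
in absolute value. This integrates to at most $O(\ep L)+CB\rho_+\sqrt\delta+CBT(t-t_0)$. By \eqref{eq:clock}, $T(t-t_0)\le\beta(\rho_+)\delta+o(1)$.
\end{proof}

For $\rho>0$, let $P_\rho$ be the probability density proportional to $\exp(-\gamma\rho|y|-\beta(\rho)y^2/2)$. Put $F(\rho)=P_\rho(0)$, which is continuous and increasing. The substitution $v=\rho y$ and the definition of $\kappa$ show that
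\begin{equation}\label{eq:F}
F(\rho)-\rho\quad\text{has the sign of}\quad2-\kappa\,\rho\,W(\theta\rho).
\end{equation}
For even densities, write $P\preceq P'$ if $P$ gives each interval $[-y,y]$ at most the mass that $P'$ does.

\begin{lemma}\label{lem:comp}
Fix $\bar\rho,\varepsilon>0$. There is $M$ such that the following holds for large $p$. Suppose that $\rho\le\bar\rho$ on $[(t-M/T)_+,t]$, and that either $t\ge M/T$ or $q_{\sigma^2}\preceq P_{\bar\rho}$. Then $\rho(t)\le F(\bar\rho)+\varepsilon$.

Likewise, suppose that $\rho\ge\bar\rho$ on that interval, and that either $t\ge M/T$ or $q_{\sigma^2}\succeq P_{\bar\rho}$. Then $\rho(t)\ge F(\bar\rho)-\varepsilon$.
\end{lemma}

\begin{proof}
We prove the upper bound. The lower bound follows by reversing the inequalities. Let $g=q_{2\delta}$. Choose $\delta$ so that $\delta$, $C_0B\sqrt\delta$ and $|\int gP_{\bar\rho}-F(\bar\rho)|$ are all below $\varepsilon/4$.

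If $\Theta(t)<\delta$ and $M$ is large, then $t<M/T$ by \eqref{eq:clock}. So $q_{\sigma^2}(0)\le F(\bar\rho)$, and Lemma~\ref{lem:heat} gives the claim. Otherwise take $t_0$ as in that lemma. It suffices to show that
\begin{equation}\label{eq:goal}
\E g(\zeta(t_0))\le\int gP_{\bar\rho}+\varepsilon/4+o(1).
\end{equation}

Put $\bar\beta=\beta(\bar\rho)$ and $\mathcal Lg=g''-(\gamma\bar\rho\sgn y+\bar\beta y)g'$. On even functions, $\mathcal L$ generates a diffusion on $[0,\infty)$ reflected at zero, with invariant density $2P_{\bar\rho}$. Let $g_u=e^{u\mathcal L}g$ be the classical solution of the Neumann problem, extended to an even $C^2$ function. Two copies of the diffusion with the same noise stay ordered, and approach each other at rate at least $\bar\beta$. So $g_u$ is nonincreasing in $|y|$, and $|g_u'|\le e^{-\bar\beta u}\|g'\|_\infty$. Since $\mathcal Lg_u=e^{u\mathcal L}\mathcal Lg$ is bounded, we also have $|g_u''|\le C(1+|y|)$.

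Let $t_2=(t-M/T)_+$, which is at most $t_0$ for large $M$. Put $u(s)=\Theta(t_0)-\Theta(s)$. For $s\in[t_2,t_0]$ with $s\ge\ell$, the estimates \eqref{eq:clock}--\eqref{eq:moment} give
\[
\frac d{ds}\E g_{u(s)}(\zeta(s))=\Theta'(s)\Big\{\E\Big[\Big(\gamma(\rho(s)-\bar\rho)+(\beta(\rho(s))-\bar\beta)|\zeta|\Big)\,|g_{u(s)}'(\zeta)|\Big]+o(1)\Big\}.
\]
The expectation on the right is nonpositive. For $s<\ell$ the derivative is $O(T)$, and $T\ell=o(1)$. Since $u(t_2)\le CM$, we get
\[
\E g(\zeta(t_0))\le\E g_{u(t_2)}(\zeta(t_2))+o(1).
\]
Recall that $\int g_uP_{\bar\rho}=\int gP_{\bar\rho}$ for all $u$. If $t\ge M/T$, then $u(t_2)\ge cM-2$. The gradient bound and \eqref{eq:moment} then give \eqref{eq:goal} for large $M$. If not, $t_2=0$ and $\zeta(0)$ has density $q_{\sigma^2}\preceq P_{\bar\rho}$. Then \eqref{eq:goal} holds because $g_u$ is nonincreasing in $|y|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
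If the theorem failed, it would fail along a sequence with $p\to\infty$ and with $c\to0$ or $M\to\infty$. On a subsequence, $p^2T$ converges. Since $V$ is continuous, it therefore suffices to treat $p^2T\to\theta\in[0,\theta_c)$, with constants depending on $\theta$.

\emph{Choice of constants.} Let $\rho_*=2/(\kappa W(r_\theta))$, so that $\theta\rho_*=r_\theta$. By \eqref{eq:F} and Lemma~\ref{lem:W}, $F(\rho)>\rho$ on $(0,\rho_*)$. Also, there is $\rho_+>\rho_*$ with $F(\rho)<\rho$ on $(\rho_*,\rho_+]$. We have
\[
\beta(\rho_+)\ge\beta(\rho_*)=\frac4{\kappa W(r_\theta)^2}\ge\frac1{\pi^2}\ge\frac1{\sigma^2}.
\]
So $P_{\rho_+}/q_{\sigma^2}$ decreases in $|y|$, and $q_{\sigma^2}\preceq P_{\rho_+}$.

Choose $\rho_-<\rho_*$ so small that $\beta(\rho_-)\le\sigma^{-2}$ and $F(\rho_-)\le q_{\sigma^2}(0)$. Then $q_{\sigma^2}/P_{\rho_-}$ is log-concave in $|y|$ and is at least one at zero. So it crosses one only once, and $q_{\sigma^2}\succeq P_{\rho_-}$. Finally, fix $\delta\le1$ with $C_0\sqrt\delta\le\frac14$, and put $B=4/\sqrt\delta$.

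\emph{Regularity at all times.} We have $\rho(0)=q_{\sigma^2}(0)+o(1)$ and
\[
\rho_-<F(\rho_-)\le q_{\sigma^2}(0)\le F(\rho_+)<\rho_+ .
\]
So the solution is regular up to time $0$. Suppose that it is regular up to $t_1$. Then each condition holds on $[0,t_1]$ with room to spare:
\begin{itemize}
\item Lemma~\ref{lem:comp}, with $\bar\rho=\rho_\pm$ and a small $\varepsilon$, makes both inequalities in (R1) strict.
\item Lemma~\ref{lem:heat} gives $\rho(t,y)\le B/2+o(1)$.
\item Lemma~\ref{lem:local} gives (R3) with $2L^2$ in place of $L^2$, at all lags of at least $\ell/2$.
\item Lemma~\ref{lem:resp} gives (R4) with $\frac32$ in place of $2$.
\end{itemize}
By continuity, regularity extends past $t_1$. It is also a closed condition, so it holds up to $t_*$. How large $p$ must be does not depend on $t_*$.

\emph{Parts (a) and (b).} For $t-s\ge p\ge\ell$, (R1) and (R3) give
\[
\E(X(t)-X(s))^2=4(1-b(t,s))-a(t)-a(s)\ge2/p .
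\]
For $t\ge p$, \eqref{eq:welfare} gives $p\,w(t)\ge(1-\gamma)W(\theta\rho_+)-o(1)$. Proposition~\ref{prop:MF} transfers both bounds to the game.

\emph{Part (c).} The iterates of $F$ started from $\rho_+$ and from $\rho_-$ converge to $\rho_*$. So finitely many applications of Lemma~\ref{lem:comp} bring $\rho(t)$ within any given distance of $\rho_*$, for all $t\ge M/T$ and a suitable $M$. Now apply \eqref{eq:welfare} and Proposition~\ref{prop:MF}.

\emph{Part (d).} Since $|w|\le C/p$, increasing $M$ brings the mean of the $p\bar u_k$ as close to $V(\theta)$ as we wish. By Lemma~\ref{lem:resp}, the derivatives of $\Phi(Z)$ with respect to $\eta(s)$ and $Z(0)$ are $O(1/t_*)$. By Lemma~\ref{lem:local}, $\iint\xi\le C\tau t_*+\negl\cdot t_*^2$. Since $\xi\ge0$, the Poincar\'e inequality gives
\[
p^2\Big(\Var\Phi(Z)+t_*^{-2}\iint\xi\Big)\le Cp^2\Big(\frac\tau{t_*}+\frac1{A^2t_*^2}\Big)+\negl\le\frac CM+\negl .
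\]
By Proposition~\ref{prop:MF}, the empirical variance of the $p\bar u_k$ is as small as we wish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:much}(a)]
For $\theta>\theta_c$, \eqref{eq:F} gives $F(\rho)>\rho$ for all $\rho>0$. Choose $\rho_+>2q_{\sigma^2}(0)$ with $W(\theta\rho_+)<\varepsilon/2$. Choose a small $\rho_-$ and then $B$ as in the previous proof. That proof improves every condition except the upper bound in (R1). So the solution is regular until $\rho$ first reaches $\rho_+$.

Let $d>0$ be the minimum of $F(\rho)-\rho$ on $[\rho_-,\rho_+]$. Each application of Lemma~\ref{lem:comp} raises the lower bound on $\rho$ by $d/2$, after a further time $O(1/T)$. Hence, for a suitable $M$ and $t_*=M/T$, the value $\rho_+$ is reached at some $t_1\le M/T$.

Since $\Theta(t)=o(1)$ for $t\le\min(p,t_1)$, Lemma~\ref{lem:heat} with a small $\delta$ gives $\rho(t)<\rho_+$ at those times. So $t_1>p$. By \eqref{eq:welfare}, $p\,w(t_1)<\varepsilon$ for large $p$, and Proposition~\ref{prop:MF} completes the proof.
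\end{proof}

\end{document}
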